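# Learning Stochastic Controls from Replayed Noise: Stability, Continuous-Time Limit and Efficiency

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ma, Wang, Zhang and Zhou [12] solve entropy-regularized control problems with unknown drifts by a fixed-point scheme that queries transitions from every state. They suggest inferring these transitions from observed trajectories, in which case all the data share a few noise paths. We determine what the scheme learns from $N$ such paths when the diffusion coefficient is nondegenerate and uncontrolled. At time step $h$ the learned $q$-function carries noise of size $(Nh)^{-1/2}$. Nevertheless, the learned policy has regret $O(1/N+h)$, with no relation required between $N$ and $h$. For every fixed $N\ge2$, the scheme converges as $h\to0$ to a stochastic HJB equation driven by the average of the $N$ paths. The limiting policy satisfies a regret bound of order $1/N$ in which the state dimension does not appear. We compute the leading constant of the regret and prove that it is locally minimax optimal. These conclusions can fail when control enters the diffusion.

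**Keywords.** Stochastic control, reinforcement learning, common random numbers, stochastic HJB equation, backward doubly stochastic differential equation, asymptotic efficiency.

## 1 Introduction

Continuous-time reinforcement learning (RL) seeks optimal controls for a diffusion directly from data. In the exploratory framework of Wang, Zariphopoulou and Zhou [20], the optimal policy is a Gibbs density whose exponent is essentially the $q$-function of Jia and Zhou [8]. Ma, Wang, Zhang and Zhou [12] recently characterized this exponent and the gradient of the value function as an approximate fixed point of two mappings. Neither mapping uses the functional form of the drift or the running reward.

The price is a strong assumption on data: the environment must return a transition from any time, state and action. In [12, Remark 3.4], the authors observe that for a wealth equation one observed trajectory determines the trajectories from all other initial states. They also mention a trading platform that observes many accounts at once. In both cases, the many trajectories are driven by the same market noise. The analysis in [12] uses exact expectations and does not see this dependence. This leads to our question: *what does the scheme learn when all its data replay the same $N$ noise paths?*

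There are two reasons to expect failure. First, the scheme divides sampled increments by the time step $h$. Its $q$-function therefore has an error of order $(Nh)^{-1/2}$, and the error bound in [12, Theorem 3.9] is useful only when $Nh$ is large. Second, the scheme optimizes over all feedback policies on a fixed sample. Reppen and Soner [17] show that rich feedback classes trained on fixed paths learn to anticipate those paths; see also Baros, Cohen and Reisinger [3].

We prove that, when the diffusion coefficient is nondegenerate and uncontrolled, replay is in fact statistically optimal. The mean-square errors of the value and its gradient, and the regret of the policy, are $O(1/N+h)$ on any finite horizon (Theorem 3.5). For fixed $N\ge2$, the scheme converges to a stochastic HJB equation (Theorem 4.1). The regret of the limiting policy has a dimension-free bound of order $1/N$ (Theorem 4.3). It is asymptotic to $\kappa/N$ for an explicit constant $\kappa$, as is the regret of the scheme itself when $Nh\to0$ (Theorem 5.2). No learner using the same noise paths has a smaller local minimax constant (Theorem 5.3).

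Reusing recorded noise is an old idea; see Ng and Jordan [15] for policy search and Sinclair et al. [18] for problems with exogenous inputs. The work closest to ours concerns sample average approximation of dynamic programming. Milz and Shapiro [13] prove central limit theorems for a fixed number of stages, and our Lemma 5.1 is a continuous-time counterpart of their linearization. Javeed and Milz [7] study the interaction of sampling with the time step. With an Euler error of order $h^{1/4}$, their bounds reach accuracy $\delta$ using $h\approx\delta^4$ and $\delta^{-6}$ ordinary Gaussian samples, or $\delta^{-2}$ antithetic or recentered samples. They leave policy performance for future work. Antithetic sampling and recentering require the mean of the noise, which is unavailable when the drift is unknown. Our recursion and hypotheses differ from theirs. In our setting $\delta^{-2}$ ordinary samples suffice for the value, and $\delta^{-1}$ for the policy, however small $h$ is.

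Fast regret rates in discrete time are obtained by Wang, Blanchet and Glynn [21]. Blanchet, Hao and Xu [4] prove online regret bounds that are uniform in the time step, with a complete learning guarantee for drifts that are linear in finitely many unknown parameters. Mou [14] uses ellipticity to obtain guarantees relative to a function class. Here the drift is nonparametric and the value function is not restricted to a class. To our knowledge, the limit of such a learning scheme at a fixed sample size, and its efficiency, have not been studied before.

Several of our tools are classical. The limiting equation is of the type studied in pathwise stochastic control [5, 11], and its linear version describes a flow of kernels [10]. We analyze it by the backward doubly stochastic calculus of Pardoux and Peng [16]. Our lower bound follows the Bayesian approach to local asymptotic minimax theorems [19, Chapter 8]. The main new ingredient is an energy inequality for the scheme. It shows that replayed noise returns only about a fraction $1/N$ of the energy dissipated by the reference diffusion.

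In §2 we formulate the problem and outline the argument. In §3 we prove stability and the error bound. In §4 we study the limit at fixed $N$, and in §5 the exact constant. In §6 we give a counterexample with controlled diffusion, and §7 concludes. The more technical proofs are in the Appendix.

## 2 Problem Formulation

**Notations.**

- Let $\rho(x)=\exp(-\sqrt{1+|x|^2})$, so that $\rho(x)\le e^{|x-y|}\rho(y)$. We write $\|f\|^2=\int_{\mathbb R^d}|f|^2\rho\,dx$, and $L^2_\rho$, $H^m_\rho$ for the corresponding spaces. For random variables, $\|\cdot\|_q$ is the $L^q$ norm.
- The action set $A$ is a measurable subset of a Euclidean space with $0<|A|<\infty$. The essential supremum norm on $A$ is $|\cdot|_A$. For a function of $(x,a)$, we set $\|w\|:=\|\,|w|_A\|$.
- For a probability density $\pi$ on $A$, let $\mathcal H(\pi)=-\int_A\pi\ln\pi\,da$ and $\tilde f(\pi)=\int_Af\pi\,da$.
- Fix a temperature $\lambda>0$. For bounded $w:A\to\mathbb R$, define
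$$S(w)=\lambda\ln\int_Ae^{w/\lambda}da,\qquad \Gamma(w)=e^{(w-S(w))/\lambda},\qquad \operatorname{gap}(\pi,w)=S(w)-\tilde w(\pi)-\lambda\mathcal H(\pi).$$

Then $\operatorname{gap}(\pi,w)=\lambda\,\mathrm{KL}(\pi\,\|\,\Gamma(w))$, and for constants $c$,
$$S(w+c)=S(w)+c,\qquad \Gamma(w+c)=\Gamma(w),\qquad |S(w)-S(w')|\le|w-w'|_A.\tag{2.1}$$
The function $\tau\mapsto S(w+\tau\xi)$ has first derivative $\tilde\xi(\Gamma(w+\tau\xi))$ and second derivative $\lambda^{-1}\operatorname{Var}_{\Gamma(w+\tau\xi)}(\xi)$. Hence
$$\operatorname{gap}(\Gamma(w+\xi),w)=\frac1\lambda\int_0^1\tau\operatorname{Var}_{\Gamma(w+\tau\xi)}(\xi)\,d\tau\le\min\Big\{2|\xi|_A,\frac{|\xi|_A^2}{2\lambda}\Big\}.\tag{2.2}$$
Since $\operatorname{gap}(\pi,w)\ge0$, we also have, for every $\pi$,
$$\operatorname{gap}(\pi,w+\xi)+\operatorname{gap}(\pi,w-\xi)\ge\frac1\lambda\int_{-1}^1(1-|\tau|)\operatorname{Var}_{\Gamma(w+\tau\xi)}(\xi)\,d\tau.\tag{2.3}$$

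### 2.1 Entropy-regularized control and regret

Fix $T>0$ and an initial law $\nu$ on $\mathbb R^d$. For a measurable feedback policy $\pi(t,x,\cdot)$, consider in the weak sense
$$dX^\pi_t=\tilde b(t,X_t^\pi,\pi)\,dt+\sigma(t,X_t^\pi)\,dB_t,\qquad X_0^\pi\sim\nu,$$
$$J(\pi)=\mathbb E\Big[g(X_T^\pi)+\int_0^T\big(\tilde r(\pi)+\lambda\mathcal H(\pi)\big)(t,X_t^\pi)\,dt\Big].$$
The *regret* of $\pi$ is $\mathcal R(\pi)=\sup_{\pi'}J(\pi')-J(\pi)$. A policy learned from data is evaluated with fresh noise, so its regret is a function of the data.

Put $\mathcal Lf=\frac12\sigma\sigma^\top:\nabla^2f$ and $w[f]=b\cdot\nabla f+r$. The exploratory HJB equation is
$$\partial_tu^*+\mathcal Lu^*+S(w[u^*])=0,\qquad u^*(T,\cdot)=g.\tag{2.4}$$
We write $w^*=w[u^*]$ and $\pi^*=\Gamma(w^*)$. The following assumption is in force throughout §§2–5. Parts (i) and (ii) are those of [12, Assumption 3.1].

**Assumption 2.1.**

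(i) The coefficients $b,\sigma,r$ are bounded and measurable, uniformly Lipschitz in $x$, and uniformly $\frac12$-Hölder in $t$. The matrix $\sigma$ is $d\times d$, and $\sigma\sigma^\top$ is uniformly positive definite.

(ii) Equation (2.4) has a classical solution with $\nabla u^*,\nabla^2u^*,\nabla^3u^*$ bounded.

(iii) The coefficient $\sigma$ has two bounded continuous derivatives in $x$, and $\nu$ has a density bounded by a multiple of $\rho$.

Constants $C$ and $h_0$ may depend on the model, including $d,T,\lambda$, but never on $N$ or $h$. We reserve $C_0$ for absolute constants.

For a bounded measurable drift and our $\sigma$, the transition density over time $t\le T$ is at most $Ct^{-d/2}e^{-|x-y|^2/(Ct)}$, by Aronson's estimate [2]. Consequently,
$$\mathbb E f(X_t^\pi)\le C\int f\rho\,dx\qquad\text{for all }f\ge0,\ t\le T\text{ and }\pi.\tag{2.5}$$

Fix $a_0\in A$, and let $X$ be the state under the constant action $a_0$. It also satisfies (2.5). Set
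$$\theta=\sigma^{-1}\big(b(\cdot,\cdot,a)-b(\cdot,\cdot,a_0)\big),\qquad L=\sup|\theta|,\qquad L_*=\sup|\sigma^\top\nabla u^*|.$$
A subscript $t$ on $\theta$ or on a policy means evaluation at $(t,X_t)$. Let $\Lambda^\pi$ be the stochastic exponential of $\int_0^T\tilde\theta_t(\pi_t)\cdot dB_t$. Itô's formula for $u^*$ and Girsanov's theorem give
$$\mathcal R(\pi)=\mathbb E\int_0^T\operatorname{gap}(\pi,w^*)(t,X^\pi_t)\,dt=\mathbb E\Big[\Lambda^\pi\int_0^T\operatorname{gap}(\pi,w^*)(t,X_t)\,dt\Big],\tag{2.6}$$
$$\mathbb E(\Lambda^\pi)^m\le e^{m(m-1)L^2T/2},\qquad m\notin(0,1).\tag{2.7}$$
In particular, if uniformly bounded integrands converge in $dt\otimes\mathbb P$-measure, their stochastic exponentials converge in $L^2$. We use this fact several times.

### 2.2 Replayed data

Let $B^1,\dots,B^N$ be independent Brownian motions, independent of $(X_0,B)$, where $N\ge2$. Put $\bar B=\frac1N\sum_iB^i$, and let $\mathcal G_t$ be generated by the increments of the $B^i$ after time $t$. Let $h=T/K$, $t_k=kh$ and $\Delta B^i_k=B^i_{t_{k+1}}-B^i_{t_k}$. A subscript $k$ on a coefficient means evaluation at $t_k$.

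**Assumption 2.2.** The learner knows $\sigma$ and $g$, can evaluate $r$, and has access to the transitions
$$X_k^i(x,a)=x+h\beta_k^i(x,a)+\sigma_k(x)\Delta B_k^i,\qquad i\le N,\quad k<K,\quad (x,a)\in\mathbb R^d\times A.$$
Here $\beta_k^i$ is a measurable function of $(x,a)$ and the increments of $B^i$ on $[t_k,t_{k+1}]$. It satisfies $|\beta_k^i|\le C$ and $\sup_x\mathbb E|\beta^i_k(x,\cdot)-b_k(x,\cdot)|_A^2\le Ch$.

**Remark 2.3.** The assumption covers three situations.

(i) An Euler simulator with an arbitrary unknown drift is run with $N$ fixed seeds.

(ii) The matrix $\sigma$ is constant, and the exact transitions of a population subject to a common noise are observed in $N$ independent periods.

(iii) The drift is $b_0(t,x,a)+\sigma(t,x)\vartheta(t)$, with $b_0$ known and $\vartheta$ unknown. One continuously observed episode, under any control, reveals $O^i=B^i+\int_0^\cdot\vartheta\,dt$. The learner sets $X_k^i=x+hb_0(t_k,x,a)+\sigma_k(x)\Delta O_k^i$. This is the analogue of [12, Remark 3.4] for an uncontrolled diffusion coefficient. It needs only $N$ ordinary episodes.

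Let $p_k(x,\cdot)$ be the density of $\mathcal N(x,h\sigma_k\sigma_k^\top(x))$, and put $P_kf(x)=\int f(y)p_k(x,y)dy$. This is one Euler step of the driftless reference state. Let $\mathcal I(v;y,y')$ be the line integral of $v$ along the segment from $y$ to $y'$. For $k<K$, define
$$\begin{aligned}
\Phi(w)_k&=\nabla\Big[P_k\cdots P_{K-1}g+h\sum_{j=k+1}^{K-1}P_k\cdots P_{j-1}S(w_j)\Big],\\
\hat\Psi(v)_k(x,a)&=r_k(x,a)+\frac1{Nh}\sum_{i=1}^N\int\mathcal I\big(v_k;y,X_k^i(x,a)\big)\,p_k(x,y)\,dy.
\end{aligned}\tag{2.8}$$

**Remark 2.4.** The mapping $\hat\Psi$ is that of [12], with the expectation over the environment replaced by the sample average. The reference noise is independent and is integrated exactly, since simulating it costs no data.

When $\sigma$ does not depend on $x$, the mapping $\Phi$ is exactly that of [12]. In general, [12] approximates the gradient in (2.8) by a discretized Bismut–Elworthy–Li weight, which keeps the leading term of the score $\nabla_x\ln p_l$. Our version uses the whole score, which still involves only $\sigma$ and $\nabla\sigma$.

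### 2.3 Plan of attack

The value $\Phi(w)_k$ involves only $w_j$ with $j>k$, and $\hat\Psi(v)_k$ involves only $v_k$. Thus the system $v=\Phi(w)$, $w=\hat\Psi(v)$ has exactly one solution. Starting from $u_K=g$, it is given by
$$\begin{gathered}
U_k=P_ku_{k+1},\qquad v_k=\nabla U_k,\\
w_k=r_k+\frac1h\Big[\frac1N\sum_iU_k(X_k^i)-P_kU_k\Big],\qquad u_k=U_k+hS(w_k).
\end{gathered}\tag{2.9}$$
The learned policy is $\pi^{N,h}(t,x,\cdot)=\Gamma(w_k(x,\cdot))$ for $t\in[t_k,t_{k+1})$.

For the analysis only, put $\mathcal X_k^i(x)=x+\sigma_k(x)\Delta B_k^i$ and
$$M_kf=\frac1N\sum_i(P_kf)(\mathcal X_k^i)-P_kP_kf,\qquad D_kf=\frac1{Nh}\sum_i\big[(P_kf)(X_k^i)-(P_kf)(\mathcal X_k^i)\big].$$
Then $w_k=\bar w_k+h^{-1}M_ku_{k+1}$, where $\bar w_k:=D_ku_{k+1}+r_k$. The large term $h^{-1}M_ku_{k+1}$ does not depend on $a$. By (2.1), we have $\Gamma(w_k)=\Gamma(\bar w_k)$ and
$$u_k=\mathcal T_ku_{k+1},\qquad \mathcal T_kf:=P_kf+M_kf+hS(D_kf+r_k).\tag{2.10}$$

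The large term therefore leaves the current policy unchanged. It does enter the value, and through the gradient it affects all earlier policies. We will control this accumulation using that $M_k$ is centered and independent of $\mathcal G_{t_{k+1}}$, and that its variance is dominated by the dissipation of $P_k$.

## 3 Arbitrary Sample Sizes and Small Time Steps

Define
$$V_k(f)=P_k(f^2)-(P_kf)^2,\qquad \mathcal E_k(f)=\int V_k(f)\rho\,dx.$$
The following estimates are proved in the Appendix. It is essential that the leading constant in (3.2) is $1/N$.

**Lemma 3.1.** *For $h\le h_0$ and deterministic $f\in L^2_\rho$,*
$$\|P_kf\|^2\le(1+Ch)\|f\|^2-\mathcal E_k(f),\tag{3.1}$$
$$\mathbb E\|M_kf\|^2\le\frac{1+C\sqrt h}{N}\,\mathcal E_k(f),\tag{3.2}$$
$$h\|\nabla P_kf\|^2+h\,\mathbb E\|D_kf\|^2\le C\mathcal E_k(f).\tag{3.3}$$

**Proposition 3.2.** *Let $f_k,R_k,Q_k$ be square-integrable random elements of $L^2_\rho$. Suppose that $f_k$ is $\mathcal G_{t_k}$-measurable and*
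$$f_k=\mathcal T_kf_{k+1}+hR_k+Q_k,\qquad \mathbb E[Q_k\mid\mathcal G_{t_{k+1}}]=0.$$
*Then, for $h\le h_0$, the differences $\eta_k=f_k-u_k$ satisfy*
$$\max_k\mathbb E\|\eta_k\|^2+h\sum_k\mathbb E\big[\|\nabla P_k\eta_{k+1}\|^2+\|D_k\eta_{k+1}\|^2\big]\le C\,\mathbb E\Big[\|\eta_K\|^2+\sum_k\big(h\|R_k\|^2+\|Q_k\|^2\big)\Big].$$

**Proof.** Put $y_k=\mathbb E\|\eta_k\|^2$ and $e_k=\mathbb E\,\mathcal E_k(\eta_{k+1})$. These are finite by Lemma 3.1 and backward induction. By (2.1) and (2.10),
$$\eta_k=P_k\eta_{k+1}+(M_k\eta_{k+1}+Q_k)+hI_k,\qquad |I_k|\le|D_k\eta_{k+1}|_A+|R_k|.$$
The first term is $\mathcal G_{t_{k+1}}$-measurable and the second is conditionally centered, so they are orthogonal.

Apply Lemma 3.1 conditionally on $\mathcal G_{t_{k+1}}$, and decrease $h_0$ so that $C\sqrt{h_0}\le\frac15$ in (3.2). Since $N\ge2$,
$$\mathbb E\|M_k\eta_{k+1}+Q_k\|^2\le\tfrac54\mathbb E\|M_k\eta_{k+1}\|^2+5\mathbb E\|Q_k\|^2\le\tfrac34e_k+5\mathbb E\|Q_k\|^2.$$
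For $\gamma>0$ we have $\|F+hI\|^2\le(1+\gamma h)(\|F\|^2+\frac h\gamma\|I\|^2)$. Together with (3.1) and (3.3), this gives
$$y_k\le(1+\gamma h)\Big[(1+Ch)y_{k+1}-\frac14e_k+5\mathbb E\|Q_k\|^2+\frac{2C}\gamma e_k+\frac{2h}\gamma\mathbb E\|R_k\|^2\Big].$$
Choose $\gamma=16C$. With a new constant $C$,
$$y_k+\tfrac18e_k\le(1+Ch)y_{k+1}+C\,\mathbb E\big[h\|R_k\|^2+\|Q_k\|^2\big].$$
The discrete Gronwall inequality bounds $\max_ky_k+\sum_ke_k$, and (3.3) completes the proof. ∎

To measure consistency, put $[f]_m(x)=\sup_ye^{-|x-y|}\sum_{j=1}^m|\nabla^jf(y)|$. The next lemma is also proved in the Appendix.

**Lemma 3.3.** *For deterministic, three times differentiable $f$, each of*
$$\begin{gathered}
\|h^{-1}(P_kf-f)-\mathcal L_kf\|^2,\qquad \|\nabla P_kf-\nabla f\|^2,\\
\mathbb E\|D_kf-b_k\cdot\nabla f\|^2,\qquad h^{-1}\mathbb E\|M_kf-\sigma_k^\top\nabla f\cdot\Delta\bar B_k\|^2
\end{gathered}$$
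*is at most $Ch\|[f]_3\|^2$.*

We measure the distance from the scheme to a random field $f$ by
$$\operatorname{Err}(f)=\max_k\mathbb E\|u_k-f(t_k)\|^2+\sum_k\int_{t_k}^{t_{k+1}}\mathbb E\big[\|v_k-\nabla f(t)\|^2+\|\bar w_k-w[f](t)\|^2\big]dt.$$
Below, $\overleftarrow d$ denotes backward Itô integration.

**Proposition 3.4.** *Let $f,F,Z$ be square-integrable $L^2_\rho$-valued processes, adapted to $(\mathcal G_t)$, such that*
$$f(t)=f(T)+\int_t^TF(s)\,ds+\int_t^TZ(s)\cdot\overleftarrow d\bar B_s.$$
*Suppose that $f$ is three times differentiable in $x$, and put*
$$\omega_f(h)=h\Big(1+\sup_t\mathbb E\|[f(t)]_3\|^2\Big)+\sup_{|t-s|\le h}\mathbb E\|[f(t)-f(s)]_2\|^2.$$
*Then, for $h\le h_0$,*
$$\operatorname{Err}(f)\le C\omega_f(h)+C\,\mathbb E\Big[\|f(T)-g\|^2+\int_0^T\Big(\|F-\mathcal Lf-S(w[f])\|^2+\frac1N\|Z-\sigma^\top\nabla f\|^2\Big)dt\Big].\tag{3.4}$$

**Proof.** Apply Proposition 3.2 with $f_k=f(t_k)$ and
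$$hR_k=\int_{t_k}^{t_{k+1}}F\,dt-(P_kf_{k+1}-f_{k+1})-hS(D_kf_{k+1}+r_k),\qquad Q_k=\int_{t_k}^{t_{k+1}}Z\cdot\overleftarrow d\bar B-M_kf_{k+1}.$$
Let $t\in[t_k,t_{k+1}]$. Use Lemma 3.3 conditionally on $\mathcal G_{t_{k+1}}$, together with the time regularity of the coefficients. It follows that
$$h^{-1}(P_kf_{k+1}-f_{k+1}),\qquad \nabla P_kf_{k+1},\qquad D_kf_{k+1}+r_k,\qquad \sigma_k^\top\nabla f_{k+1}$$
approximate $\mathcal Lf(t)$, $\nabla f(t)$, $w[f](t)$ and $\sigma^\top\nabla f(t)$, respectively, with mean-square error at most $C\omega_f(h)$.

The Cauchy–Schwarz inequality for $R_k$, and the Itô isometry and the last bound of Lemma 3.3 for $Q_k$, now show that $\sum_k\mathbb E[h\|R_k\|^2+\|Q_k\|^2]$ is bounded by the right side of (3.4). Finally,
$$v_k=\nabla P_kf_{k+1}-\nabla P_k\eta_{k+1},\qquad \bar w_k=D_kf_{k+1}+r_k-D_k\eta_{k+1},$$
so Proposition 3.2 bounds every term of $\operatorname{Err}(f)$. ∎

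**Theorem 3.5.** *For all $N\ge2$ and $h\le h_0$,*
$$\operatorname{Err}(u^*)+\mathbb E\,\mathcal R(\pi^{N,h})\le C\Big(\frac1N+h\Big).$$

**Proof.** By (2.4), $\partial_tu^*$ is uniformly Lipschitz in $x$. Thus $\phi=u^*(t)-u^*(s)$ satisfies $|\nabla\phi|\le C|t-s|$. Since $|\nabla^3\phi|\le C$, interpolation gives $|\nabla^2\phi|\le C|t-s|^{1/2}$. Hence $\omega_{u^*}(h)\le Ch$.

Take $f=u^*$, $F=-\partial_tu^*$ and $Z=0$ in (3.4) to bound $\operatorname{Err}(u^*)$. The estimate (2.5) is uniform over policies, so it applies conditionally on the data. With (2.2) and (2.6), it gives $\mathbb E\,\mathcal R(\pi^{N,h})\le C\operatorname{Err}(u^*)$. ∎

## 4 The Limit at a Fixed Sample Size

Consider the stochastic HJB equation
$$u^N(t)=g+\int_t^T\big[\mathcal Lu^N+S(w[u^N])\big]ds+\int_t^T\sigma^\top\nabla u^N\cdot\overleftarrow d\bar B_s.\tag{4.1}$$
For its well-posedness we use the following case of [9, Theorem 5.1]. Let $\mathsf a,\mathsf c$ be bounded and uniformly Lipschitz in $x$, with $\mathsf a-\frac12\mathsf c\mathsf c^\top$ uniformly positive definite. Let $F(t,\cdot):H^1\to L^2$ and $G(t,\cdot):H^1\to H^1$ be Lipschitz and bounded at zero, uniformly in $t$. Then
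$$dU=(\mathsf a:\nabla^2U+F(t,U))\,dt+(\mathsf c^\top\nabla U+G(t,U))\cdot dW,\qquad U(0)\in H^1,$$
has a unique adapted solution in $L^2(\Omega\times[0,T];H^2)$.

Apply this to $U(t)=\rho^{1/2}u^N(T-t)$, for which $\mathsf a-\frac12\mathsf c\mathsf c^\top=\frac12(1-\frac1N)\sigma\sigma^\top$. We obtain a unique solution $u^N\in L^2(\Omega\times[0,T];H^2_\rho)$, adapted to the backward filtration of $\bar B$. By (4.1), it is continuous from $[0,T]$ to $L^2(\Omega;L^2_\rho)$. Put $\pi^N=\Gamma(w[u^N])$.

**Theorem 4.1.** *Fix $N\ge2$. As $h\to0$,*
$$\operatorname{Err}(u^N)\to0,\qquad \mathbb E\big|\mathcal R(\pi^{N,h})-\mathcal R(\pi^N)\big|\to0.$$

**Proof.** Let $\psi_\delta$, $\delta\le1$, be a standard mollifier in $x$. Convolution with $\psi_\delta$ is uniformly bounded on $L^2_\rho$ and converges strongly to the identity. Moreover,
$$[\psi_\delta*\phi]_3(x)^2\le C_\delta\int e^{-2|x-y|}\phi(y)^2dy,\qquad\text{so}\qquad \|[\psi_\delta*\phi]_3\|\le C_\delta\|\phi\|.\tag{4.2}$$
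Apply Proposition 3.4 with
$$f=\psi_\delta*u^N,\qquad F=\psi_\delta*\big(\mathcal Lu^N+S(w[u^N])\big),\qquad Z=\psi_\delta*(\sigma^\top\nabla u^N).$$
For fixed $\delta$, (4.2) and the time continuity of $u^N$ give $\omega_f(h)\to0$. The other terms in (3.4) do not depend on $h$. They vanish as $\delta\to0$, because $u^N\in L^2(\Omega\times[0,T];H^2_\rho)$. Also,
$$\operatorname{Err}(u^N)\le2\operatorname{Err}(f)+C\sup_t\mathbb E\|f(t)-u^N(t)\|^2+C\,\mathbb E\int_0^T\|\nabla(f-u^N)\|^2dt.$$
The last two terms vanish as $\delta\to0$. For the supremum, we use that $\{u^N(t):t\le T\}$ is compact in $L^2(\Omega;L^2_\rho)$. This proves the first assertion.

Write $\bar w(t)=\bar w_k$ on $[t_k,t_{k+1})$. By (2.5), $|\bar w-w[u^N]|_A(t,X_t)\to0$ in $L^2(dt\otimes\mathbb P)$. Hence $\Lambda^{\pi^{N,h}}\to\Lambda^{\pi^N}$ in $L^2$. The map $w\mapsto\operatorname{gap}(\Gamma(w),w^*)$ is continuous and is bounded by $2|w-w^*|_A$. The gaps therefore converge in $L^2(dt\otimes\mathbb P)$, and (2.6) gives the second assertion. ∎

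We next estimate the regret of $\pi^N$. Put $\varepsilon=N^{-1/2}$, so that $W=\bar B/\varepsilon$ is a standard Brownian motion. Define
$$z_t=\sigma^\top\nabla u^*(t,X_t),\qquad \mathsf w_t=\theta_t\cdot z_t+r(t,X_t,\cdot),\qquad H_t(\zeta)=S(\mathsf w_t+\theta_t\cdot\zeta)-S(\mathsf w_t).$$
The function $\mathsf w_t$ differs from $w^*(t,X_t,\cdot)$ by a constant in $a$. The function $H_t$ is $L$-Lipschitz and vanishes at zero.

The processes $Y_t=(u^N-u^*)(t,X_t)$ and $\zeta_t=\sigma^\top\nabla(u^N-u^*)(t,X_t)$ satisfy
$$Y_t=\int_t^TH_s(\zeta_s)\,ds+\varepsilon\int_t^T(z_s+\zeta_s)\cdot\overleftarrow dW_s-\int_t^T\zeta_s\cdot dB_s.\tag{4.3}$$
To see this, expand the smooth field $\psi_\delta*u^N$ along the independent diffusion $X$, as in the proof of [16, Theorem 3.1]. Every term converges in $L^2$ as $\delta\to0$, by (2.5) and the $H^2_\rho$ regularity. Then subtract Itô's formula for $u^*$.

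In the next lemma, all processes at time $t$ are measurable with respect to $X_0$, $(B_s)_{s\le t}$ and $(W_s-W_t)_{s\ge t}$. Its proof is in the Appendix.

**Lemma 4.2.** *Let $0\le\varepsilon\le2^{-1/2}$, and let $(Y,\zeta)$ be a square-integrable solution of*
$$Y_t=\int_t^TF_s\,ds+\int_t^T(\varepsilon\zeta_s+G_s)\cdot\overleftarrow dW_s-\int_t^T\zeta_s\cdot dB_s,\qquad |F|\le L|\zeta|+\alpha,$$
*where $\alpha\ge0$. Suppose that*
$$\Xi_q:=\Big(\frac1T\,\mathbb E\int_0^T\big(\sqrt T|G_t|+T\alpha_t\big)^qdt\Big)^{1/q}$$
*is finite for every $q$. Then, for $q\ge4+L^2T$,*
$$\Big\|\sup_t|Y_t|\Big\|_q\le C_0\sqrt q\,\Xi_q,\qquad \Big\|\Big(\int_0^T|\zeta_t|^2dt\Big)^{1/2}\Big\|_q\le C_0\,q\,\Xi_q.$$

**Theorem 4.3.** *Let $\delta_N=(1+L^2T)LL_*/\sqrt N$. There is an absolute constant $C_0$ such that, for every $N\ge2$,*
$$\lim_{h\to0}\mathbb E\,\mathcal R(\pi^{N,h})=\mathbb E\,\mathcal R(\pi^N)\le C_0T\min\Big\{\delta_N,\frac{\delta_N^2}\lambda\Big\},$$
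$$\mathbb E\int|u^N-u^*|^2(0,x)\,\nu(dx)\le\frac{C_0T(1+L^2T)L_*^2}{N}.$$

**Proof.** The equality follows from Theorem 4.1. Apply Lemma 4.2 to (4.3) with $G=\varepsilon z$, $\alpha=0$ and $q=4+L^2T$. Then $\Xi_q\le\varepsilon L_*\sqrt T$, which proves the bound for the value.

Put $\mathcal V=(\int_0^T|\zeta_t|^2dt)^{1/2}$. Since $\pi^N_t=\Gamma(\mathsf w_t+\theta_t\cdot\zeta_t)$, (2.2) and (2.6) give
$$\mathbb E\,\mathcal R(\pi^N)\le\mathbb E\Big[\Lambda^{\pi^N}\min\Big\{2L\sqrt T\,\mathcal V,\ \frac{L^2\mathcal V^2}{2\lambda}\Big\}\Big].$$
By (2.7), $\|\Lambda^{\pi^N}\|_{q/(q-2)}\le e^{L^2T/(q-2)}\le e$. Hölder's inequality and the bound $\|\mathcal V\|_q\le C_0q\varepsilon L_*\sqrt T$ complete the proof. ∎

**Remark 4.4.** (i) Formally, (4.1) is the HJB equation of a controller who knows the path $\bar B$ in advance and faces an independent noise of variance $1-1/N$; compare [5, 11]. In this sense the scheme does anticipate, but only a fraction $1/N$ of the noise. We do not use this interpretation in the proofs.

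(ii) The maximum likelihood plug-in method has no comparable dimension-free bound for the value. Take $\sigma=I_d$, $r=0$, $T=|A|=1$, $g(x)=\sqrt{1+|x|^2}$ and $\nu=\mathcal N(0,I_d)$. Let the drift be an unknown constant whose true value is zero. Its estimate is $\bar B_1$, so the plug-in value has bias
$$\mathbb E\,g\big(\sqrt{2+1/N}\,B_1\big)-\mathbb E\,g\big(\sqrt2\,B_1\big),$$
which is of order $\sqrt d/N$. Here $L=0$ and $L_*\le1$, so the root-mean-square error of $u^N$ is at most $C_0/\sqrt N$ in every dimension.

## 5 The Exact Constant and Its Optimality

Let $P^*_{t,s}$ be the transition operators of the optimal state, whose drift is $b^*=\tilde b(\pi^*)$. For $t<s$, define
$$y(t,x;s)=P^*_{t,s}\big[\sigma^\top\nabla u^*(s,\cdot)\big](x)\in\mathbb R^d.$$
The functions $b^*$, $\sigma$ and $\sigma^\top\nabla u^*$ are bounded, Lipschitz in $x$ and Hölder in $t$. Thus $y(\cdot,\cdot;s)$ solves the backward Kolmogorov equation classically, and $y$ and $\nabla_xy$ are uniformly bounded.

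Let $\mathcal K_{t,s}$ be the matrix with columns $\sigma^\top\nabla_xy_j(t,X_t;s)$. Let $\Sigma_t(\zeta)$ be the covariance matrix of $\theta_t(a)$ when $a\sim\Gamma(\mathsf w_t+\theta_t\cdot\zeta)$. It is bounded and uniformly Lipschitz in $\zeta$. With $\mathbb E^*[\cdot]=\mathbb E[\Lambda^{\pi^*}\,\cdot\,]$, set
$$\kappa=\frac1{2\lambda}\,\mathbb E^*\int_0^T\!\!\int_t^T\operatorname{tr}\big(\mathcal K_{t,s}^\top\Sigma_t(0)\mathcal K_{t,s}\big)\,ds\,dt.\tag{5.1}$$

For smooth $\chi:[0,T]\to\mathbb R^d$, *model $\chi$* has drift $b+\varepsilon\sigma\chi(t)$. Its regret is denoted by $\mathcal R^\chi$. In this model, every controlled trajectory driven by $B^i$ solves $dX=b\,dt+\sigma\,dO^i$, where
$$O^i=B^i+\varepsilon\int_0^\cdot\chi\,dt.$$
A *learner* is any measurable, possibly randomized, map from $(O^1,\dots,O^N)$ to feedback policies. It may know $b,\sigma,r,g,\nu$, but not $\chi$. It can thus reproduce every experiment that uses these $N$ noise paths.

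By (2.1), equation (4.1) for model $\chi$ is the original equation driven by $\frac1N\sum_iO^i$. Hence $\pi^N$ is a learner. Let $u^{\chi,1}$ be the solution of that equation. Let $u^{\chi,0}$ solve the HJB equation of model $\chi$; it exists by the same theorem with the noise term removed. For $\iota\in\{0,1\}$, put
$$(Y_t^{\chi,\iota},\zeta_t^{\chi,\iota})=\big(u^{\chi,\iota}-u^*,\ \sigma^\top\nabla(u^{\chi,\iota}-u^*)\big)(t,X_t).$$
The mollification argument used for (4.3) shows that these pairs solve
$$Y_t=\int_t^T\big[H_s(\zeta_s)+\varepsilon\chi_s\cdot(z_s+\zeta_s)\big]ds+\iota\varepsilon\int_t^T(z_s+\zeta_s)\cdot\overleftarrow dW_s-\int_t^T\zeta_s\cdot dB_s.\tag{5.2}$$
The same argument extends (2.6) to
$$\mathcal R^\chi(\pi)=\mathbb E\Big[\Lambda^{\pi,\chi}\int_0^T\operatorname{gap}\big(\pi_t,\mathsf w_t+\theta_t\cdot\zeta_t^{\chi,0}\big)dt\Big],\tag{5.3}$$
where $\Lambda^{\pi,\chi}$ is the stochastic exponential with integrand $\tilde\theta_t(\pi_t)+\varepsilon\chi_t$. Only laws matter below, so we use the same $W$ for all $N$.

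**Lemma 5.1.** *For all $q,R<\infty$ and $|\chi|_\infty\le R$,*
$$\Big\|\Big(\int_0^T\Big|\zeta_t^{\chi,\iota}-\varepsilon\int_t^T\mathcal K_{t,s}(\chi_s\,ds+\iota\,dW_s)\Big|^2dt\Big)^{1/2}\Big\|_q\le C_{q,R}\,\varepsilon^2.$$

**Proof.** Put $\theta_t^*=\tilde\theta_t(\pi^*_t)$. Itô's formula gives
$$y(t,X_t;s)=z_s+\int_t^s\mathcal K_{l,s}^\top\theta_l^*\,dl-\int_t^s\mathcal K_{l,s}^\top dB_l.$$
Integrate over $s\in[t,T]$ against $d\mu_s=\chi_s\,ds+\iota\,dW_s$. By the stochastic Fubini theorem, the processes $\dot Y_t=\int_t^Ty(t,X_t;s)\cdot d\mu_s$ and $\dot\zeta_t=\int_t^T\mathcal K_{t,s}\,d\mu_s$ satisfy
$$\dot Y_t=\int_t^Tz_s\cdot d\mu_s+\int_t^T\theta_s^*\cdot\dot\zeta_s\,ds-\int_t^T\dot\zeta_s\cdot dB_s.$$
Since $\mathcal K$ is bounded and independent of $W$, every moment of $\dot\zeta_t$ is bounded uniformly in $t$ and $|\chi|_\infty\le R$.

Subtract $\varepsilon$ times this equation from (5.2), and write $\bar\zeta=\zeta-\varepsilon\dot\zeta$. The backward integrand becomes $\iota\varepsilon\bar\zeta+\iota\varepsilon^2\dot\zeta$. Since $|H_t(p)-\theta_t^*\cdot p|\le L^2|p|^2/(2\lambda)$, the drift is bounded by
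$$(L+R)|\bar\zeta|+\varepsilon^2\Big(\frac{L^2}{2\lambda}|\dot\zeta|^2+R|\dot\zeta|\Big).$$
Apply Lemma 4.2 with $L+R$ and $\iota\varepsilon$ in place of $L$ and $\varepsilon$, increasing $q$ if necessary. ∎

**Theorem 5.2.** *As $N\to\infty$, the following hold.*

*(i) For each $R<\infty$, $N\,\mathbb E\,\mathcal R^\chi(\pi^N)\to\kappa$ uniformly over $|\chi|_\infty\le R$, where the data come from model $\chi$.*

*(ii) In the original model, $N\,\mathbb E\int(u^N-u^*)(0,x)\,\nu(dx)\to\kappa$.*

*(iii) In the original model, $N\,\mathbb E\,\mathcal R(\pi^{N,h})\to\kappa$ whenever $Nh\to0$.*

**Proof.** (i) Take any sequence $\chi_N$ bounded by $R$. Write $\zeta^\iota=\zeta^{\chi_N,\iota}$ and $e=(\zeta^1-\zeta^0)/\varepsilon$. By (2.2) and (5.3),
$$N\,\mathbb E\,\mathcal R^{\chi_N}(\pi^N)=\frac1\lambda\mathbb E\Big[\Lambda^{\pi^N,\chi_N}\int_0^T\!\!\int_0^1\tau\,e_t^\top\Sigma_t(\zeta_t^0+\tau\varepsilon e_t)\,e_t\,d\tau\,dt\Big].$$
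By Lemma 5.1, $\zeta^\iota\to0$ and $e_t\to\int_t^T\mathcal K_{t,s}dW_s$ in $L^4(\Omega;L^2(0,T))$. Consequently $\Lambda^{\pi^N,\chi_N}\to\Lambda^{\pi^*}$ in $L^2$, and the double integral also converges in $L^2$. The Itô isometry in $W$ identifies the limit with (5.1).

(ii) Under $\Lambda^{\pi^*}\mathbb P$, the process $B-\int_0^\cdot\theta^*dt$ is a Brownian motion, $W$ remains independent of $(X_0,B)$, and the law of $(X_0,W)$ is unchanged. Taking expectations in (4.3) gives
$$\mathbb EY_0=\mathbb E^*\int_0^T\big[H_t(\zeta_t)-\theta_t^*\cdot\zeta_t\big]dt=\frac1\lambda\mathbb E^*\int_0^T\!\!\int_0^1(1-\tau)\,\zeta_t^\top\Sigma_t(\tau\zeta_t)\zeta_t\,d\tau\,dt.$$
Multiply by $N$ and pass to the limit as in (i).

Part (iii) is proved in the Appendix. ∎

Thus the learned value overstates the true performance of the learned policy by $2\kappa/N+o(1/N)$ on average. The factor two is the one familiar from Akaike's criterion [1]. We now show that $\kappa$ cannot be improved.

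**Theorem 5.3.** *With the infimum taken over all learners, and the data drawn from model $\chi$,*
$$\lim_{R\to\infty}\ \liminf_{N\to\infty}\ \inf_{\hat\pi}\ \sup_{|\chi|_\infty\le R}N\,\mathbb E\,\mathcal R^\chi(\hat\pi)=\kappa.$$

**Proof.** The upper bound follows from Theorem 5.2(i). For the lower bound, define
$$\mathcal Q(\eta)=\frac1{2\lambda}\mathbb E^*\int_0^T\Big|\Sigma_t(0)^{1/2}\int_t^T\mathcal K_{t,s}\eta_s\,ds\Big|^2dt.$$
Let $(e_j)$ be an orthonormal basis of $L^2([0,T];\mathbb R^d)$ consisting of smooth functions. By Parseval's identity, $\sum_j\mathcal Q(e_j)=\kappa$.

*Step 1.* We claim that, for fixed smooth $\xi,\eta$ and any deterministic sequence of policies $\pi^{(N)}$,
$$\liminf_{N\to\infty}N\big[\mathcal R^{\xi+\eta}(\pi^{(N)})+\mathcal R^{\xi-\eta}(\pi^{(N)})\big]\ge2\mathcal Q(\eta).\tag{5.4}$$
We may assume that the lower limit is finite, and pass to a subsequence attaining it. Both regrets then tend to zero.

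Write $\zeta^\pm=\zeta^{\xi\pm\eta,0}$ and $\Lambda^\pm=\Lambda^{\pi^{(N)},\xi\pm\eta}$. As in (2.7), $\mathbb E[1/\Lambda^+]$ is bounded. By the Cauchy–Schwarz inequality, the time integral in (5.3) for $\chi=\xi+\eta$ therefore tends to zero in probability. Pinsker's inequality and $\zeta^+\to0$ imply that $\int_A|\pi^{(N)}_t-\pi_t^*|\,da\to0$ in measure. Hence $\Lambda^\pm\to\Lambda^{\pi^*}$ in $L^2$.

Put $m_t=(\zeta_t^++\zeta_t^-)/2$ and $n_t=(\zeta_t^+-\zeta_t^-)/(2\varepsilon)$. By (2.3) and (5.3), the expression inside the lower limit in (5.4) is at least
$$\frac1\lambda\mathbb E\Big[(\Lambda^+\wedge\Lambda^-)\int_0^T\!\!\int_{-1}^1(1-|\tau|)\,n_t^\top\Sigma_t(m_t+\tau\varepsilon n_t)\,n_t\,d\tau\,dt\Big].$$
Lemma 5.1 gives $m\to0$ and $n_t\to\int_t^T\mathcal K_{t,s}\eta_s\,ds$ in $L^4(\Omega;L^2(0,T))$. The last display thus tends to $2\mathcal Q(\eta)$, proving (5.4).

*Step 2.* Give $\chi=\sum_{j\le\ell}\chi_je_j$ the prior under which the $\chi_j$ are independent $\mathcal N(0,c)$ variables. The likelihood of the observations is proportional to
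$$\exp\sum_{j\le\ell}\Big(\chi_j\,\varepsilon\sum_i\int_0^Te_j\cdot dO^i-\frac12\chi_j^2\Big).$$
Therefore $\chi=\xi+\eta$, where $\xi$ is the posterior mean and $\eta$ is independent of the observations and of the learner's randomization. The coordinates of $\eta$ are independent $\mathcal N(0,c/(1+c))$ variables. The law of $(\xi,\eta)$ does not depend on $N$, so we may realize all the experiments on one space with the same $(\xi,\eta)$.

Let $\hat\pi^{(N)}$ be any sequence of learners, and let $E_R$ be the event that both $|\xi+\eta|_\infty\le R$ and $|\xi-\eta|_\infty\le R$. By the symmetry of $\eta$,
$$\sup_{|\chi|_\infty\le R}N\,\mathbb E\,\mathcal R^\chi(\hat\pi^{(N)})\ge\frac N2\,\mathbb E\Big[\mathbf 1_{E_R}\big(\mathcal R^{\xi+\eta}+\mathcal R^{\xi-\eta}\big)(\hat\pi^{(N)})\Big].$$
Apply (5.4) to each outcome and use Fatou's lemma. The lower limit of the right side is at least $\mathbb E[\mathbf 1_{E_R}\mathcal Q(\eta)]$. As $R\to\infty$, this increases to $\frac c{1+c}\sum_{j\le\ell}\mathcal Q(e_j)$. Letting $c,\ell\to\infty$ completes the proof. ∎

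## 6 An Example with Controlled Diffusion Coefficients

The cancellation in (2.10) requires the noise to act identically under all actions. This fails for the wealth equation of [12, Remark 3.4], and so do our conclusions.

**Example 6.1.** Let
$$dX_t=a(\mu\,dt+dB_t),\qquad A=[1,2],\qquad r=0,\qquad g(x)=x.$$
Then $u^*(t,x)=x+(T-t)S(a\mu)$. The replayed transitions are $X_k^i(x,a)=x+a(\mu h+\Delta B_k^i)$. Every driftless reference step preserves affine functions, even if it depends on the action as in [12, §6]. Hence (2.9) gives
$$v_k\equiv1,\qquad w_k(x,a)=a\Big(\mu+\frac{\xi_k}{\sqrt{Nh}}\Big),$$
where the $\xi_k$ are independent standard normal variables. By (2.2),
$$\mathbb E\,\mathcal R(\pi^{N,h})=\frac T\lambda\,\mathbb E\int_0^{\xi_0/\sqrt{Nh}}\tau\operatorname{Var}_{\Gamma(a(\mu+\tau))}(a)\,d\tau.$$
This is a positive, decreasing function of $Nh$, and it tends to zero if and only if $Nh\to\infty$. Moreover, $\mathbb E\max_{a\in[1,2]}a\xi_0=(2\pi)^{-1/2}$, so
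$$\mathbb E\,u_0(x)-u^*(0,x)\sim\frac{T}{\sqrt{2\pi Nh}}\qquad\text{as }Nh\to0.$$
Refining the grid on a fixed record therefore worsens the policy and sends its expected reported value to infinity. This is a statistical form of the degeneracy of pathwise control with a controlled noise coefficient; see [6].

## 7 Conclusions

Transitions inferred from a few recorded trajectories are sufficient for the scheme (2.8) when the diffusion coefficient is nondegenerate and uncontrolled. The time step can be refined without collecting more noise paths. The resulting policy has a dimension-free regret bound and attains the best local minimax constant.

Our results concern the exact fixed point, and do not cover the approximation or optimization errors of a neural implementation. The constants of Theorem 3.5 depend on the dimension, so the step size needed to approach Theorem 4.3 may depend on it too. We have not obtained a rate in Theorem 4.1. We have also not treated $N=1$, where (4.1) loses its uniform parabolicity.

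## 8 Appendix

### 8.1 Proof of Lemma 3.1

Let $\gamma(x,\cdot)$ be the density of $\mathcal N(0,\sigma_k\sigma_k^\top(x))$, and put $\phi(x,z)=\rho(x)\gamma(x,z)$. This function is even in $z$, and $|\phi|+|\nabla_x^2\phi|\le C\rho(x)e^{-|z|^2/C}$. Substitute $x=y+\sqrt hz$ and expand in the first argument. The linear term is odd in $z$ and integrates to zero. Hence
$$\int\rho(x)p_k(x,y)\,dx=\int\phi(y+\sqrt hz,z)\,dz\le(1+Ch)\rho(y).\tag{8.1}$$
The same substitution gives
$$\int|x-y|\rho(x)p_k(x,y)\,dx\le C\sqrt h\,\rho(y).\tag{8.2}$$
Integrating $(P_kf)^2=P_k(f^2)-V_k(f)$ and using (8.1) proves (3.1).

Next, for small $z$, put
$$m=h^{-1/2}\sigma_k(y)^{-1}z,\qquad \Theta=\sigma_k(y)^{-1}(\sigma_k\sigma_k^\top)(y+z)\,\sigma_k(y)^{-\top}-I_d,$$
so that $|\Theta|\le C|z|$. The Cauchy–Schwarz inequality, as in the Hammersley–Chapman–Robbins bound, and a Gaussian integration give
$$\begin{aligned}
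|P_kf(y+z)-P_kf(y)|^2&\le\Big[\int\frac{p_k(y+z,y')^2}{p_k(y,y')}dy'-1\Big]V_k(f)(y)\\
&=\Big[\det(I_d-\Theta^2)^{-1/2}e^{m\cdot(I_d-\Theta)^{-1}m}-1\Big]V_k(f)(y).
\end{aligned}\tag{8.3}$$
If $|z|\le Ch$ and $h\le h_0$, the bracket is at most $Ch$. Taking $y=\mathcal X_k^i(x)$ and $z=h\beta_k^i(x,a)$, we obtain
$$|D_kf(x,\cdot)|_A^2\le\frac C{Nh}\sum_iV_k(f)(\mathcal X_k^i(x)).$$
With (8.1), this proves the bound for $D_k$ in (3.3).

Now take $z=\tau\sigma_k(y)e$ in (8.3), where $|e|=1$. As $\tau\to0$, the bracket is at most $\tau^2(h^{-1}+C)+o(\tau^2)$. Therefore
$$h\,|\sigma_k^\top\nabla P_kf|^2\le(1+Ch)V_k(f),\tag{8.4}$$
which completes the proof of (3.3).

Finally, independence of the $B^i$ and the Gaussian Poincaré inequality give
$$\mathbb E|M_kf(x)|^2=\frac1NV_k(P_kf)(x)\le\frac hN\int|\sigma_k(x)^\top\nabla P_kf(y)|^2p_k(x,y)\,dy.$$
Since $\sigma_k\sigma_k^\top$ is Lipschitz and uniformly positive definite, $|\sigma_k(x)^\top p|^2\le(1+C|x-y|)|\sigma_k(y)^\top p|^2$ for every $p$. Integrating against $\rho(x)dx$ and using (8.1), (8.2) and (8.4) proves (3.2). ∎

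### 8.2 Proof of Lemma 3.3

Taylor's formula gives $|P_kf-f-h\mathcal L_kf|\le Ch^{3/2}[f]_3$, which is the first bound. Writing $\sigma^j_k$ for the columns of $\sigma_k$, and taking $\xi\sim\mathcal N(0,hI_d)$, we have
$$\nabla P_kf(y)=\mathbb E\Big[\Big(I_d+\sum_j\nabla\sigma_k^j(y)\,\xi_j\Big)^{\!\top}\nabla f\big(y+\sigma_k(y)\xi\big)\Big].$$
It follows that $\phi_x(y):=P_kf(y)-P_kf(x)-\nabla f(x)\cdot(y-x)$ satisfies $\phi_x(x)=0$ and
$$|\nabla\phi_x(y)|\le C\big(\sqrt h+|y-x|\big)e^{|y-x|}[f]_3(x).\tag{8.5}$$
Taking $y=x$ gives the second bound. Moreover, at the point $x$,
$$D_kf-b_k\cdot\nabla f=\frac1N\sum_i\Big[(\beta_k^i-b_k)\cdot\nabla f+\frac{\phi_x(X_k^i)-\phi_x(\mathcal X_k^i)}h\Big],$$
$$M_kf-\sigma_k^\top\nabla f\cdot\Delta\bar B_k=\frac1N\sum_i\big[\phi_x(\mathcal X_k^i)-\mathbb E\phi_x(\mathcal X_k^i)\big].$$
We have $|X_k^i-\mathcal X_k^i|\le Ch$ uniformly in $a$. By (8.5) and Assumption 2.2, the $|\cdot|_A$ norm of the first expression has second moment at most $Ch[f]_3(x)^2$. By (8.5), the second expression has second moment at most $Ch^2[f]_3(x)^2$. Integration against $\rho$ completes the proof. ∎

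### 8.3 Proof of Lemma 4.2

We use truncated powers, as in [16], and keep track of the constants. Let $\varphi(0)=\varphi'(0)=0$ and $\varphi''(y)=q(q-1)(|y|\wedge n)^{q-2}$. Since $\varphi''$ increases with $|y|$, and $\varphi\ge(|y|\wedge n)^q$,
$$(\varphi')^2\le2\varphi\varphi'',\qquad \varphi''\le q^2\varphi^{1-2/q}.\tag{8.6}$$
The Itô formula of [16, Lemma 1.3], with all derivatives evaluated at $Y_s$, reads
$$\varphi(Y_t)+\frac12\int_t^T\varphi''\big(|\zeta|^2-|\varepsilon\zeta+G|^2\big)ds=\int_t^T\varphi'F\,ds+m_t,\tag{8.7}$$
where
$$m_t=\int_t^T\varphi'\,(\varepsilon\zeta+G)\cdot\overleftarrow dW-\int_t^T\varphi'\,\zeta\cdot dB.$$
Both stochastic integrals have mean zero, because $\varphi'$ has linear growth and $\mathbb E\sup_tY_t^2<\infty$.

Put $\xi=\sqrt T|G|+T\alpha$. By (8.6) and Young's inequality,
$$|\varepsilon\zeta+G|^2\le\tfrac34|\zeta|^2+3|G|^2,\qquad L|\varphi'||\zeta|\le\tfrac1{16}\varphi''|\zeta|^2+8L^2\varphi,$$
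$$\varphi''|G|^2\le\frac qT\big(\varphi+(\sqrt q\,\xi)^q\big),\qquad |\varphi'|\alpha\le\frac{\sqrt2\,q}T\big(\varphi+\xi^q\big).$$
Since $L^2\le q/T$, (8.7) yields
$$\varphi(Y_t)+\frac1{16}\int_t^T\varphi''\big(|\zeta|^2+|G|^2\big)ds\le\frac{11q}T\int_t^T\big[\varphi+(\sqrt q\,\xi)^q\big]ds+m_t.\tag{8.8}$$
Taking expectations and using Gronwall's inequality, we get
$$\sup_t\mathbb E\varphi(Y_t)+\mathbb E\int_0^T\varphi''\big(|\zeta|^2+|G|^2\big)ds\le(C_0\sqrt q\,\Xi_q)^q.$$
Davis's inequality and (8.6) give
$$\mathbb E\sup_t|m_t|\le\frac12\mathbb E\sup_t\varphi(Y_t)+C_0\,\mathbb E\int_0^T\varphi''\big(|\zeta|^2+|G|^2\big)ds.$$
Take the supremum in (8.8), absorb the first term, and let $n\to\infty$. This proves the bound for $Y^*:=\sup_t|Y_t|$.

Put $\mathcal V=(\int_0^T|\zeta|^2dt)^{1/2}$ and $\mathcal U=(\int_0^T|G|^2dt)^{1/2}+\int_0^T\alpha\,dt$. Jensen's inequality gives $\|\mathcal U\|_q\le2\Xi_q$. Formula (8.7) with $\varphi(y)=y^2$ gives
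$$\tfrac14\mathcal V^2\le3\mathcal U^2+2Y^*\big(L\sqrt T\,\mathcal V+\mathcal U\big)+|m_0|.\tag{8.9}$$
The quadratic variations of the two integrals in $m_0$ are at most $C_0(Y^*)^2(\mathcal V+\mathcal U)^2$.

Both $Y^*$ and $\mathcal U$ have all moments. If $\mathcal V\in L^p$ for some $p\ge2$, the Burkholder–Davis–Gundy inequality shows that the right side of (8.9) is in $L^{3p/4}$, and hence $\mathcal V\in L^{3p/2}$. Thus $\mathcal V$ has all moments. The Burkholder–Davis–Gundy constant in $L^{q/2}$ is at most $C_0\sqrt q$, and $L\sqrt T\le\sqrt q$. Therefore
$$\|\mathcal V\|_q^2\le C_0\Xi_q^2+C_0\sqrt q\,\|Y^*\|_q\big(\|\mathcal V\|_q+\Xi_q\big).$$
Inserting the bound for $Y^*$ gives $\|\mathcal V\|_q\le C_0q\,\Xi_q$. ∎

### 8.4 Proof of Theorem 5.2(iii)

Put $\dot u(t,x)=\int_t^Ty(t,x;s)\cdot dW_s$. Its gradient is Gaussian with uniformly bounded variance. The terminal values $\sigma^\top\nabla u^*(s,\cdot)$ are bounded in $H^1_\rho$, so $y(\cdot,\cdot;s)$ is bounded in $L^2(0,s;H^2_\rho)$ by linear parabolic regularity. By the stochastic Fubini theorem, $\dot u\in L^2(\Omega\times[0,T];H^2_\rho)$ and
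$$\dot u(t)=\int_t^T(\mathcal L\dot u+b^*\cdot\nabla\dot u)\,ds+\int_t^T\sigma^\top\nabla u^*\cdot\overleftarrow dW_s.$$

Apply Proposition 3.4 to $f=u^*+\varepsilon\phi$, where $\phi=\psi_\delta*\dot u$. We have $f(T)=g$, and the two residuals are
$$F-\mathcal Lf-S(w[f])=\varepsilon\big[\psi_\delta*(\mathcal L\dot u+b^*\cdot\nabla\dot u)-\mathcal L\phi-b^*\cdot\nabla\phi\big]+O(\varepsilon^2|\nabla\phi|^2),$$
$$Z-\sigma^\top\nabla f=\psi_\delta*(\sigma^\top\nabla u^*)-\sigma^\top\nabla u^*-\varepsilon\sigma^\top\nabla\phi.$$
For fixed $\delta$, (4.2) gives $N\omega_f(h)\le CNh+C\omega_\phi(h)\to0$. Hence $\limsup_NN\operatorname{Err}(f)$ tends to zero with $\delta$. It follows that
$$\mathbb E\int_0^T\big\|\sqrt N(\bar w-w^*)-b\cdot\nabla\dot u\big\|^2dt\to0.$$
By (2.2),
$$N\operatorname{gap}(\pi^{N,h},w^*)-\frac1{2\lambda}\operatorname{Var}_{\pi^*}(b\cdot\nabla\dot u)\to0\qquad\text{in }L^1(\mathbb P\otimes dt\otimes\rho\,dx).$$
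Since (2.5) is uniform over policies, we may make this replacement in (2.6). With $\dot\zeta_t=\sigma^\top\nabla\dot u(t,X_t)=\int_t^T\mathcal K_{t,s}dW_s$, we obtain
$$N\,\mathbb E\,\mathcal R(\pi^{N,h})=\frac1{2\lambda}\mathbb E\Big[\Lambda^{\pi^{N,h}}\int_0^T\dot\zeta_t^\top\Sigma_t(0)\dot\zeta_t\,dt\Big]+o(1).$$
By Theorem 3.5 and (2.5), $\Lambda^{\pi^{N,h}}\to\Lambda^{\pi^*}$ in $L^2$. The right side therefore tends to $\kappa$. ∎
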